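\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\cV}{\mathcal{V}}

\title{On Unbiased Low-Rank Approximation with\\ Minimum Schatten Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every matrix $P\in\mathbb{C}^{n\times m}$, every rank bound $r$, and every real $p>2$, we construct a random matrix $Q$ with $\EE[Q]=P$ and $\rank(Q)\le r$ that exactly minimizes the expected Schatten error $\EE\|P-Q\|_p^p$. The known solution for $p=2$ samples individual singular components of $P$. For $p>2$ the components must also be allowed to merge in pairs, and the best distribution is given by an explicit convex program over matchings. The lower bound comes from a second-variation argument showing that larger groups never help. The range of exponents is sharp: for $1<p<2$, no fixed group size suffices.
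\end{abstract}

\section{Introduction}
Let $P$ be a complex $n$ by $m$ matrix. An \emph{unbiased rank-$r$ approximation} of $P$ is a random matrix $Q$ with $\EE[Q]=P$, all of whose realizations have rank at most $r$. In this paper we minimize the distortion
\begin{equation}\label{eq:dist}
\EE\|P-Q\|_p^p
\end{equation}
over all such $Q$. Here $\|\cdot\|_p$ is the Schatten norm, the $\ell_p$ norm of the singular values.

The Frobenius case $p=2$ was solved by Benzing et al.\ \cite{benzing}. Barnes, Cameron, and Howard \cite{bch} then showed that the optimum is attained by applying the vector sparsification procedure of \cite{eus,fearnhead} to the singular values of $P$. Bakong et al.\ \cite{bakong} found this independently and applied it to weighted quadratic errors. More recently, Liu \cite{liu} determined which matrix upper bounds on the second moment of $Q$ are achievable, and in particular minimized the largest eigenvalue of $\EE[(Q-P)^{\top}(Q-P)]$ for real matrices. All of these criteria depend only on the second moments of $Q$. Our main contribution is the exact solution of \eqref{eq:dist} for every exponent above two.

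\begin{theorem}\label{thm:main}
Let $2<p<\infty$ and $1\le r<\rank(P)$. Algorithm \ref{alg} returns an unbiased rank-$r$ approximation of $P$ whose distortion \eqref{eq:dist} is the minimum $\cV$ of the convex program \eqref{eq:prog}. Every random matrix $Q$ with $\EE[Q]=P$ and $\EE[\rank(Q)]\le r$ has distortion at least $\cV$.
\end{theorem}

Without the unbiasedness constraint, the Eckart-Young-Mirsky Theorem says that one matrix, diagonal in the singular bases of $P$, is optimal for all $p$. With the constraint, diagonal matrices are no longer enough. For a concrete example, take $P=\diag(4,1)$ and $r=1$. It is observed in \cite{bch} that
$$Q=\begin{cases}\diag(5,0)&\text{with probability }4/5\\ \diag(0,5)&\text{with probability }1/5\end{cases}
\qquad\text{and}\qquad Q'=\begin{bmatrix}4&\pm2\\ \pm2&1\end{bmatrix},$$
the latter with a fair random sign, both have the minimal Frobenius distortion $8$. At $p=4$ their distortions are $104$ and $32$. By Jensen's inequality $32$ is the minimum, and attaining it requires both singular values of the error to equal $2$. No diagonal matrix of rank at most one has such an error. For $P=\diag(1,\epsilon)$ the two constructions have distortions at least $2\epsilon/(1+\epsilon)$ and exactly $2\epsilon^{p/2}$, so for any $p>2$ the procedure of \cite{bch} can be off by an unbounded factor.

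Our procedure combines the two kinds of block in this example. In each realization, a singular component is dropped, kept by itself, or merged with one other component into a $2$ by $2$ block of rank one. The main work is to prove that nothing else is needed in any dimension. In Section \ref{sec:size} we also give a closed form when $r$ is small, and show that for $1<p<2$ blocks of bounded size cannot always be optimal. We do not determine the optimum in that range.

The problem amounts to evaluating at $P$ the convex envelope of $Q\mapsto\|P-Q\|_p^p$ restricted to rank at most $r$. For $p=2$ this envelope is known \cite{aco}, because expanding the square leaves a unitarily invariant function of $Q$ plus an affine one. That reduction is unavailable for other $p$. We instead derive a pair of commuting matrix pencils from a stationarity condition, and build variations from their common eigenvectors. A device of this kind appears in recent work on the Marcus--de Oliveira conjecture \cite{mdo}. Our second variation is a Loewner matrix of a power function. The inertia of such matrices is known for positive nodes \cite{bfj}, while our nodes have both signs. Extremizers made of paired eigenvectors also occur in the classical inequality of Bloomfield and Watson \cite{bw}. Finally, the lower bound in Theorem \ref{thm:main} holds under the expected-rank constraint used by \emph{atomo} \cite{atomo}, so enforcing the rank in every realization costs nothing.

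\section{The Sampling Procedure}\label{sec:proc}
Write the compact singular value decomposition as $P=U\Lambda V^*$, where $\Lambda=\diag(d_1,\ldots,d_N)$ and $d_1\ge\cdots\ge d_N>0$. The maps $Q\mapsto U^*QV$ and $Q'\mapsto UQ'V^*$ take unbiased approximations of $P$ to those of $\Lambda$ and back, without increasing rank or distortion. We may therefore take $\Lambda$ as the target. Unless stated otherwise, $p>2$.

Put $\nu=p-1$ and $\varphi(x)=x|x|^{\nu-1}$, and define the Loewner kernel
$$L(x,y)=\frac{\varphi(x)-\varphi(y)}{x-y},\qquad L(x,x)=\varphi'(x).$$
For distinct nonzero $x,y$ with $|x/y|=e^{\pm2v}$ and $v\ge0$, the ratio $L(x,y)/\sqrt{\varphi'(x)\varphi'(y)}$ equals
$$\frac{\sinh\nu v}{\nu\sinh v}\quad\text{if }xy>0,\qquad\qquad\frac{\cosh\nu v}{\nu\cosh v}\quad\text{if }xy<0.$$
The first expression exceeds $1$. The second increases strictly from $1/\nu$ to infinity, so it equals $1$ at a unique $v_p>0$. Set $\delta=e^{-2v_p}$. Since also $\varphi'(0)=0$, for all real $x\ne y$ we have
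\begin{equation}\label{eq:two}
\varphi'(x)\varphi'(y)\ge L(x,y)^2\iff xy<0\ \text{ and }\ \delta\le|x/y|\le1/\delta ,
\end{equation}
with equality on the left only at the two endpoints on the right.

To merge components $i$ and $j$, we place on these two coordinates a block
\begin{equation}\label{eq:block}
\begin{bmatrix}a&\pm\sqrt{ab}\\ \pm\sqrt{ab}&b\end{bmatrix},\qquad a,b\ge0 .
\end{equation}
Subtracting $\diag(d_i,d_j)$ leaves a matrix whose eigenvalues $\lambda_+\ge\lambda_-$ are the roots of $\lambda^2-T\lambda-D$, where
$$T=a+b-d_i-d_j,\qquad D=ad_j+bd_i-d_id_j .$$
The cost of the block is $g_{ij}(a,b)=|\lambda_+|^p+|\lambda_-|^p$. This function need not be convex, but we will only need it on the compact convex set
$$C_{ij}=\Big\{(a,b):\ a,b\ge0,\quad T^2\le\frac{(1-\delta)^2}{\delta}\,D\Big\}.$$
For example, when $p=4$ we have $g_{ij}=T^4+4T^2D+2D^2$, and the condition reads $T^2\le2D$.

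\begin{lemma}\label{lem:pair}
The function $g_{ij}$ is convex on $C_{ij}$. For any real $y_i,y_j$, the function $g_{ij}(a,b)-y_ia-y_jb$ has a minimizer over $a,b\ge0$ that satisfies $ab=0$ or lies in $C_{ij}$.
\end{lemma}
\begin{proof}
We never have $T=D=0$, because \eqref{eq:block} is singular and $\diag(d_i,d_j)$ is not. Hence $C_{ij}$ is exactly the set where $\lambda_+>0>\lambda_-$ and $\delta\le|\lambda_-|/\lambda_+\le1/\delta$. Along a line in the $(a,b)$ plane, $\lambda_++\lambda_-$ and $\lambda_+\lambda_-$ are affine. Where $\lambda_+\ne\lambda_-$, differentiating them twice gives $\ddot\lambda_+=-\ddot\lambda_-=2\dot\lambda_+\dot\lambda_-/(\lambda_+-\lambda_-)$, and so
\begin{equation}\label{eq:hess2}
\tfrac1p\,\ddot g_{ij}=\varphi'(\lambda_+)\dot\lambda_+^2+2L(\lambda_+,\lambda_-)\dot\lambda_+\dot\lambda_-+\varphi'(\lambda_-)\dot\lambda_-^2 .
\end{equation}
By \eqref{eq:two} this is nonnegative on $C_{ij}$.

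A minimizer exists because $g_{ij}$ grows superlinearly. If $d_i=d_j$, then $g_{ij}$ depends only on $a+b$, and we can take $ab=0$. If $d_i\ne d_j$ and a minimizer has $ab>0$, then $\lambda_+\ne\lambda_-$ and $(\lambda_+,\lambda_-)$ are local coordinates there. The form \eqref{eq:hess2} must then be positive semidefinite, and \eqref{eq:two} puts the minimizer in $C_{ij}$.
\end{proof}

Suppose that component $i$ is kept by itself with probability $\pi_i$ and value $c_i$. Suppose also that $i$ and $j$ are merged with probability $\pi_{ij}=\pi_{ji}$, with diagonal entries $(c_{ij},c_{ji})$ and a fair random sign. We choose these parameters by solving
\begin{equation}\label{eq:prog}
\begin{aligned}
\text{minimize}\quad&\sum_i\Big[\pi_i|c_i-d_i|^p+\Big(1-\pi_i-\sum_{j\ne i}\pi_{ij}\Big)d_i^p\Big]+\sum_{i<j}\pi_{ij}\,g_{ij}(c_{ij},c_{ji})\\
\text{subject to}\quad&\pi_ic_i+\sum_{j\ne i}\pi_{ij}c_{ij}=d_i\ \text{ for all }i,\qquad \sum_i\pi_i+\sum_{i<j}\pi_{ij}\le r,\\
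&\pi_i+\sum_{j\ne i}\pi_{ij}\le1\ \text{ for all }i,\qquad \sum_{i,j\in S,\ i<j}\pi_{ij}\le\frac{|S|-1}{2}\ \text{ for all $S$ of odd size},\\
&\pi_i,\ \pi_{ij},\ c_i\ge0,\qquad (c_{ij},c_{ji})\in C_{ij}.
\end{aligned}
\end{equation}
In terms of the $O(N^2)$ variables $\pi_i$, $\pi_{ij}$, $\pi_ic_i$, $\pi_{ij}c_{ij}$, the constraints are convex. The nonlinear terms of the objective are perspectives of convex functions, so \eqref{eq:prog} is a convex program. It is feasible with $\pi_i=r/N$ and $\pi_{ij}=0$. Its minimum $\cV$ is attained, because these variables are bounded, the sets $C_{ij}$ are compact, and the objective diverges if $\pi_i\to0$ while $\pi_ic_i$ stays away from zero.

It remains to sample with these probabilities and never exceed rank $r$. Take the complete graph on $\{1,\ldots,N\}$ and attach a pendant edge to each vertex $i$, which stands for keeping $i$ by itself. We need a random matching $\mathcal M$ in this graph with edge probabilities $\pi_{ij},\pi_i$ and with $|\mathcal M|\le r$.

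By Edmonds' theorem \cite{edmonds}, nonnegative edge weights are the edge probabilities of a random matching if they sum to at most $1$ at each vertex and to at most $(|S|-1)/2$ inside each odd vertex set $S$. Apply this to the $\pi_{ij}$. Then, at each unmatched vertex $i$, add the pendant edge with conditional probability $\pi_i/(1-\sum_j\pi_{ij})$. This gives the right edge probabilities.

Among all distributions on matchings with these edge probabilities, choose one that minimizes $\EE|\mathcal M|^2$. Suppose two matchings in its support differed in size by two or more. Their symmetric difference would have a path component with one more edge from the larger matching. Exchanging edges along this path, for a small equal mass of each matching, would preserve the edge probabilities and lower $\EE|\mathcal M|^2$. So $|\mathcal M|$ takes at most two consecutive values. Its mean is at most the integer $r$, and hence $|\mathcal M|\le r$ always.

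Algorithm \ref{alg} collects these steps. Its output has rank at most $r$ and distortion $\cV$. It is unbiased by the first constraint in \eqref{eq:prog} and the random signs, and it is real if $U$ and $V$ are. The odd-set constraints can be separated in polynomial time \cite{pr}, so they need not be listed. The ellipsoid methods of \cite{gls} can be used both to solve \eqref{eq:prog} numerically and to write $\pi$ as a mixture of matchings of size at most $r$.

\begin{algorithm}
\caption{Unbiased Low-Rank Approximation with Minimum Schatten Distortion}\label{alg}
\begin{algorithmic}[1]
\State {\bf given} $P\in\mathbb{C}^{n\times m}$, rank bound $r$, exponent $p>2$
\State {\bf compute} the compact SVD $P=U\diag(d_1,\ldots,d_N)V^*$
\State {\bf solve} the convex program \eqref{eq:prog}
\State {\bf sample} a matching $\mathcal M$ with edge probabilities $\pi_i,\pi_{ij}$ and $|\mathcal M|\le r$
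\State $Q'\leftarrow$ the $N$ by $N$ zero matrix
\For{each $i$ whose pendant edge is in $\mathcal M$}
\State $Q'_{ii}\leftarrow c_i$
\EndFor
\For{each other edge $\{i,j\}$ of $\mathcal M$}
\State draw $\varepsilon$ uniformly from $\{-1,1\}$
\State $Q'_{ii}\leftarrow c_{ij}$, \ $Q'_{jj}\leftarrow c_{ji}$, \ $Q'_{ij},Q'_{ji}\leftarrow\varepsilon\sqrt{c_{ij}c_{ji}}$
\EndFor
\State {\bf return} $Q=UQ'V^*$
\end{algorithmic}
\end{algorithm}

\section{Matching Lower Bound}
The lower bound rests on the following structural statement. We first deduce Theorem \ref{thm:main} from it, and then prove it in Sections \ref{sec:loewner} and \ref{sec:var}.

\begin{proposition}\label{prop:split}
Let $A$ and $B$ be commuting Hermitian matrices. Suppose that $H$ minimizes
$$\Psi(H)=\|H-A\|_p^p-\tr(BH)$$
among Hermitian matrices of rank at most $k$. Then the underlying space is an orthogonal sum of subspaces of dimension at most two, each invariant under $A$, $B$, and $H$.
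\end{proposition}

\subsection{Duality}\label{sec:dual}
Let $\cV(d',r')$ be the infimum in \eqref{eq:prog} when the right-hand sides $d_i$ and $r$ in the first line of constraints are replaced by $d_i'$ and $r'$, and nothing else is changed. This function is convex, nonincreasing in $r'$, and finite for positive arguments. It therefore has a subgradient $(y,-\tau)$ at $(d,r)$, and $\tau\ge0$. With $Y=\diag(y)$, define
$$\Phi(Q)=\|Q-\Lambda\|_p^p-\operatorname{Re}\tr(YQ)+\tau\,\rank(Q),\qquad \Phi_0=\cV-\tr(Y\Lambda)+\tau r .$$
We claim that
\begin{equation}\label{eq:dual}
\Phi(Q)\ge\Phi_0\qquad\text{for every }Q\in\mathbb{C}^{N\times N}.
\end{equation}
If $\EE[Q]=\Lambda$ and $\EE[\rank(Q)]\le r$, then taking expectations in \eqref{eq:dual} gives $\EE\|Q-\Lambda\|_p^p\ge\cV$, which completes Theorem \ref{thm:main}. We prove the claim in three steps.

\emph{Step 1: paired matrices.} Call a matrix \emph{paired} if, after a permutation of the coordinates, it is a direct sum of nonnegative scalars and nondiagonal positive semidefinite $2$ by $2$ blocks of rank one. The phases of the off-diagonal entries do not affect $\Phi$. Suppose the diagonal of each $2$ by $2$ block of a paired $Q$ lies in its set $C_{ij}$. Then $Q$ gives a feasible point for $\cV(d',r')$, with $d'_i=Q_{ii}$, $r'=\rank(Q)$, and all probabilities $0$ or $1$. The subgradient inequality now gives \eqref{eq:dual}. By Lemma \ref{lem:pair}, every paired matrix can be changed block by block into one of this kind without increasing $\Phi$. So \eqref{eq:dual} holds for all paired matrices.

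\emph{Step 2: a bound on the multipliers.} We show that
\begin{equation}\label{eq:y}
y_i\ge-p\,d_i^{\,p-1}\qquad\text{for all }i.
\end{equation}
The matrix $Q'$ in Algorithm \ref{alg} is paired and has $\EE\,\Phi(Q')\le\Phi_0$. Each of its realizations therefore minimizes $\Phi$ among paired matrices. Choose a realization with $a=Q'_{ii}>0$, and differentiate in $a$ within the paired matrices. If $i$ is kept by itself, we get $y_i=p\varphi(a-d_i)$, which implies \eqref{eq:y}. If $i$ is merged with $j$, then $\lambda_+>0>\lambda_-$ and we get
$$\frac{y_i}{p}=\lambda_+^{\nu}\,\frac{\lambda_++d_j}{\lambda_++|\lambda_-|}-|\lambda_-|^{\nu}\,\frac{|\lambda_-|-d_j}{\lambda_++|\lambda_-|}.$$
This is positive if $|\lambda_-|\le d_j$. The block is positive semidefinite, so $|\lambda_-|\le\max(d_i,d_j)$. In the remaining case we thus have $|\lambda_-|\le d_i$, and the right side is at least $-d_i^{\nu}$.

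\emph{Step 3: arbitrary matrices.} Given any $Q$, put
$$\widehat Q=\frac12\begin{bmatrix}Q+Q^*&Q^*-Q\\ Q-Q^*&-Q-Q^*\end{bmatrix},\qquad A=\Lambda\oplus(-\Lambda),\qquad B=Y\oplus(-Y).$$
A fixed unitary conjugation takes $\widehat Q$ to $\left[\begin{smallmatrix}0&Q\\Q^*&0\end{smallmatrix}\right]$. Thus $2\Phi(Q)=\widehat\Phi(\widehat Q)$, where $\widehat\Phi=\Psi+\tau\,\rank$. Let $H$ minimize $\Psi$ among Hermitian matrices of rank at most $\rank(\widehat Q)$. It exists by coercivity, and $\widehat\Phi(H)\le2\Phi(Q)$. Diagonalize $A$ and $B$ together within each subspace from Proposition \ref{prop:split}. The resulting basis can be ordered so that $A$ and $B$ keep their original matrices. We may therefore assume that $H$ is a direct sum of blocks, each on one or two coordinates.

Call a diagonal entry of $H$ \emph{wrong} if its sign is opposite to that of the same entry of $A$. Delete the off-diagonal entries of every block that has rank two or contains a wrong entry, and then set all wrong entries to zero. Taken together, these operations do not increase the rank of any block. The first does not increase $\Psi$, since taking the diagonal of a matrix contracts Schatten norms. Neither does the second: a wrong entry of modulus $t$ contributes $(d_i+t)^p+y_it$, which is at least $d_i^p$ by \eqref{eq:y}.

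Every remaining nondiagonal block has rank one, so its two diagonal entries have the same sign. Neither is wrong, so both coordinates lie in the same half of $A$. The new matrix is therefore $Q_1\oplus(-Q_2)$ with $Q_1$ and $Q_2$ paired. By Step 1,
$$2\Phi(Q)\ge\Phi(Q_1)+\Phi(Q_2)\ge2\Phi_0 ,$$
which proves \eqref{eq:dual}.

\subsection{A Negative Direction for the Loewner Kernel}\label{sec:loewner}
\begin{lemma}\label{lem:neg}
Let $x_1=1$. Let $x_2,\ldots,x_s\in[-1,1)$ be not all equal, and let $b_2,\ldots,b_s>0$. Then there are real numbers $a_1$ and $\theta$ such that, with $a_j=b_j(x_j-\theta)$ for $j\ge2$,
$$\sum_{i,j=1}^sL(x_i,x_j)a_ia_j<0 .$$
\end{lemma}
\begin{proof}
On $[-1,1)$ define
$$\chi(x)=\frac{\nu}{1-\varphi(x)}-\frac1{1-x}.$$
We write $\chi[x,y]$ for the divided difference, with $\chi[x,x]=\chi'(x)$. Since $L(1,1)=\nu$, the Schur complement of $L$ at the node $1$ is
\begin{equation}\label{eq:schur}
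L(x,y)-\frac{L(x,1)L(1,y)}{\nu}=\frac{(1-\varphi(x))(1-\varphi(y))}{\nu}\,\chi[x,y].
\end{equation}
Put $\omega_j=b_j(1-\varphi(x_j))>0$. After minimizing over $a_1$, it suffices to find $\theta$ with
\begin{equation}\label{eq:goal}
\sum_{i,j\ge2}\omega_i\omega_j(x_i-\theta)(x_j-\theta)\,\chi[x_i,x_j]<0 .
\end{equation}

By \eqref{eq:two} and \eqref{eq:schur}, $\chi'$ is positive on $[-1,-\delta)$ and negative on $(-\delta,1)$. Also, $\chi$ extends continuously to $1$, and $\chi(1)=\chi(-1)=(\nu-1)/2$. Let $\bar\chi$ be the mean of the $\chi(x_j)$, $j\ge2$, with weights $\omega_j$. These $x_j$ are not all equal, so $\chi(-1)<\bar\chi<\chi(-\delta)$. Hence $\kappa=\chi-\bar\chi$ has exactly two zeros, $\theta\in(-1,-\delta)$ and $\theta'\in(-\delta,1)$. This is our choice of $\theta$. Define
$$J(x,y)=\chi'(\theta)(x-\theta)(y-\theta)\,\chi[x,y]-\kappa(x)\kappa(y).$$
We have $\chi'(\theta)>0$ and $\sum_j\omega_j\kappa(x_j)=0$. So \eqref{eq:goal} will follow if $J\le0$ everywhere and $J(x,x)<0$ for $x\ne\theta$.

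Let $x\ne\theta$. Then $J(x,x)=(x-\theta)^2\big(\chi'(\theta)\chi'(x)-\chi[\theta,x]^2\big)$. If this were nonnegative, the kernel $\chi[\cdot,\cdot]$ would be positive semidefinite on $\{\theta,x\}$. In particular $\chi'(x)\ge0$, so $x<0$. By \eqref{eq:schur}, $L$ would also be positive semidefinite on $\{\theta,x\}$. These two points have the same sign, which contradicts \eqref{eq:two}. Thus $J(x,x)<0$.

Next consider
$$\Gamma(x)=\frac1{x-\theta}-\frac{\chi'(\theta)}{\kappa(x)},$$
whose singularity at $\theta$ is removable. For $x,y\notin\{\theta,\theta'\}$,
\begin{equation}\label{eq:J}
J(x,y)=(x-\theta)\kappa(x)\cdot(y-\theta)\kappa(y)\cdot\Gamma[x,y].
\end{equation}
Taking $x=y$ shows that $\Gamma$ is decreasing on $[-1,\theta')$ and on $(\theta',1]$. Since $\kappa(1)=\kappa(-1)$, we also have $\Gamma(1)-\Gamma(-1)=2/(1-\theta^2)>0$. For $x<\theta'<y$ it follows that $\Gamma(x)\le\Gamma(-1)<\Gamma(1)\le\Gamma(y)$. So $\Gamma[x,y]$ is nonpositive when $x,y$ are on the same side of $\theta'$, and positive when they are on opposite sides. The factor $(x-\theta)\kappa(x)$ is nonnegative to the left of $\theta'$ and negative to the right. Thus \eqref{eq:J} gives $J\le0$, and this extends to $\theta$ and $\theta'$ by continuity.
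\end{proof}

\subsection{The Second Variation}\label{sec:var}
We use two standard facts. The first is the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia}, applied to the $C^1$ function $\varphi$. It shows that $E\mapsto\frac1p\|E\|_p^p$ is twice differentiable on Hermitian matrices, with gradient $\varphi(E)$ and Hessian $X\mapsto\sum_{i,j}L(\lambda_i,\lambda_j)|X_{ij}|^2$. Here $X$ is written in an orthonormal eigenbasis of $E$, with eigenvalues $\lambda_i$.

The second is Rellich's theorem \cite[Section II.6]{kato}: a Hermitian matrix depending analytically on a real parameter has an analytic orthonormal eigenbasis. Two such families that commute at each parameter value have a common analytic eigenbasis. To see this, group the eigenvectors of the first family by their eigenvalue functions. Each group spans a subspace that is invariant under the second family, first away from isolated parameter values and then everywhere by continuity. Apply the theorem again within each group.

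\begin{proof}[Proof of Proposition \ref{prop:split}]
Put $E=H-A$ and $Z=\varphi(E)-B/p$. It suffices to find one subspace of dimension one or two that is invariant under $E$, $H$, and $Z$. Such a subspace is also invariant under $A$ and $B$. On its orthogonal complement, $H$ minimizes a problem of the same form, so induction finishes the proof.

For any matrix $M$, the curve $H(t)=(I+tM)H(I+tM)^*$ has rank at most $k$. The first derivative of $\Psi/p$ along it at $t=0$ is $2\operatorname{Re}\tr(MHZ)$. This vanishes for every $M$, so
$$HZ=ZH=0 .$$
With $X=MH+HM^*$ and $L_{ij}=L(\lambda_i,\lambda_j)$, the second derivative gives
\begin{equation}\label{eq:second}
\sum_{i,j}L_{ij}|X_{ij}|^2+2\,\tr(ZMHM^*)\ge0 .
\end{equation}

\emph{Step 1: commuting pencils.} The matrices $A=H-E$ and $B/p=\varphi(E)-Z$ commute. Expanding their commutator gives $[H,\varphi(E)]+[E,Z]=0$. Therefore $E+sH$ and $\varphi(E)+sZ$ commute for all real $s$.

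Let $\lambda_1$ be an eigenvalue of $E$ of largest modulus. After negating $A$, $B$, and $H$ if necessary, $\lambda_1\ge0$. Take a common analytic eigenvector $\xi(s)=u+s\eta+s^2\eta'+\cdots$ of the two pencils with $Eu=\lambda_1u$, scaled so that $u^*\xi(s)=1$ for small $s$. Then $\|u\|=1$ and $\eta\perp u$. Write its two eigenvalues as
$$\lambda_1+h_1s+h_2s^2+\cdots\qquad\text{and}\qquad\varphi(\lambda_1)+z_1s+z_2s^2+\cdots .$$
Work in an orthonormal eigenbasis of $E$ whose first vector is $u$. The matrices $\ell=\lambda_1I-E$ and $\psi=\varphi(\lambda_1)I-\varphi(E)$ are diagonal, with entries $\ell_j\ge0$ and $\psi_j=L_{1j}\ell_j$. Comparing coefficients of $s$ and $s^2$ gives
\begin{equation}\label{eq:pert}
\begin{aligned}
(H-h_1)u&=\ell\eta,&\qquad(H-h_1)\eta&=\ell\eta'+h_2u,\\
(Z-z_1)u&=\psi\eta,&(Z-z_1)\eta&=\psi\eta'+z_2u .
\end{aligned}
\end{equation}
Let $w_j=|\eta_j|^2$. From \eqref{eq:pert} and $(Hu)^*Zu=0$ we get
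\begin{equation}\label{eq:sums}
h_2=u^*H\eta=\sum_jw_j\ell_j,\qquad z_2=u^*Z\eta=\sum_jw_j\psi_j,\qquad h_1z_1=-\sum_jw_j\ell_j\psi_j .
\end{equation}
If $\ell\eta=0$, then $\psi\eta=0$ and $u$ spans the required subspace. So assume $\ell\eta\ne0$. Then $\lambda_1>0$ and $h_1z_1<0$.

\emph{Step 2: a three-parameter variation.} For real $\alpha,\gamma,\rho$, take
$$M=fu^*-\rho\,u\eta^*,\qquad f=\alpha u+(\gamma\ell+\rho)\eta ,$$
and define
\begin{equation}\label{eq:a}
a_1=2(\alpha h_1-\rho h_2),\qquad a_j=2w_j\ell_j(\gamma\ell_j+\rho)\quad(j\ge2).
\end{equation}
We show that the left side of \eqref{eq:second} equals $\sum_{i,j}L_{ij}a_ia_j$. Abbreviate
$$\alpha_\pm=\alpha\pm\gamma h_1,\qquad\zeta=\alpha_+\eta-\rho\eta',\qquad R=h_1\,\eta^*Z\eta+z_1\,\eta^*H\eta .$$
By \eqref{eq:pert}, for $i,j\ge2$,
$$X_{11}=a_1,\qquad X_{j1}=\ell_j\zeta_j,\qquad X_{ij}=\eta_i\bar\eta_j\big(2\gamma\ell_i\ell_j+\rho(\ell_i+\ell_j)\big).$$
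In particular $|X_{ij}|^2=a_ia_j+\rho^2w_iw_j(\ell_i-\ell_j)^2$. Using $L_{ij}(\ell_i-\ell_j)=\psi_i-\psi_j$ and \eqref{eq:sums},
\begin{equation}\label{eq:p1}
\sum_{i,j\ge2}L_{ij}|X_{ij}|^2=\sum_{i,j\ge2}L_{ij}a_ia_j-2\rho^2\big(h_1z_1\|\eta\|^2+h_2z_2\big).
\end{equation}

For the first column of $X$, let $v=\alpha_+u-\rho\eta$. Then $(H-h_1)v=\ell\zeta-\rho h_2u$ and $(Z-z_1)v=\psi\zeta-\rho z_2u$. Taking the inner product of these two vectors and using $HZ=0$ gives
$$\sum_j\ell_j\psi_j|\zeta_j|^2+\rho^2h_2z_2=h_1z_1\|v\|^2-h_1\,v^*Zv-z_1\,v^*Hv .$$
Expanding the right side, we obtain
\begin{equation}\label{eq:p2}
\sum_{j\ge2}L_{1j}|X_{j1}|^2=-\alpha_+^2h_1z_1+2\alpha_+\rho(h_1z_2+z_1h_2)+\rho^2\big(h_1z_1\|\eta\|^2-h_2z_2-R\big).
\end{equation}

Finally, $\tr(ZMHM^*)=h_1f^*Zf-2\rho h_2\operatorname{Re}(u^*Zf)+\rho^2z_1\,\eta^*H\eta$. Since $ZHu=0$, we may replace $f$ here by $f-\gamma Hu=\alpha_-u+\rho\eta$. This gives
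\begin{equation}\label{eq:p3}
\tr(ZMHM^*)=\alpha_-^2h_1z_1+2\alpha_-\rho(h_1z_2-z_1h_2)+\rho^2(R-2h_2z_2).
\end{equation}
Add $L_{11}a_1^2$, \eqref{eq:p1}, twice \eqref{eq:p2}, and twice \eqref{eq:p3}. The terms with $R$ and $\|\eta\|^2$ cancel, leaving
$$L_{11}a_1^2+8(\alpha h_1-\rho h_2)(\rho z_2-\gamma h_1z_1)+\sum_{i,j\ge2}L_{ij}a_ia_j .$$
By \eqref{eq:sums}, $\sum_{j\ge2}L_{1j}a_j=2(\rho z_2-\gamma h_1z_1)$, so the middle term is $2a_1\sum_{j\ge2}L_{1j}a_j$. Thus \eqref{eq:second} becomes
\begin{equation}\label{eq:psd}
\sum_{i,j}L_{ij}a_ia_j\ge0 .
\end{equation}

\emph{Step 3: the invariant plane.} Since $h_1\ne0$, the parameters in \eqref{eq:a} allow $a_1$ to be any real number and, independently, $\gamma\ell_j+\rho$ to be any affine function of $\lambda_j$. Consider the indices with $w_j\ell_j>0$, and put $x_j=\lambda_j/\lambda_1\in[-1,1)$ and $b_j=2w_j\ell_j$. If these $x_j$ were not all equal, Lemma \ref{lem:neg} and the homogeneity of $L$ would contradict \eqref{eq:psd}.

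Hence $u'=\ell\eta$ is an eigenvector of $E$, with some eigenvalue $\mu<\lambda_1$, and $\psi\eta=\beta u'$ with $\beta=L(\lambda_1,\mu)>0$. By \eqref{eq:pert}, $Hu=h_1u+u'$ and $Zu=z_1u+\beta u'$. The identities $ZHu=HZu=0$ then give $Zu'=-h_1Zu$ and $Hu'=-(z_1/\beta)Hu$. So the plane spanned by $u$ and $u'$ is invariant under $E$, $H$, and $Z$.
\end{proof}

\section{The Size of the Blocks}\label{sec:size}
When $r$ is small compared with $\sum_id_i/d_1$, no merging is needed. The optimal rule is then the one given in \cite{eus} for sparsifying a vector under a separable loss, here the $p$th power loss. The new assertion is that it is optimal among all matrices.

\begin{proposition}\label{prop:diag}
Let $p>2$, and suppose that $rd_1<\frac{\delta}{1+\delta}\sum_id_i$. This holds for every $p>2$ if $13\,rd_1\le\sum_id_i$. Then there are $\tau,e_1,\ldots,e_N>0$ with
\begin{equation}\label{eq:e}
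d_i^p+p\,d_ie_i^{p-1}+(p-1)e_i^p=\tau\ \text{ for all }i,\qquad\sum_i\frac{d_i}{d_i+e_i}=r .
\end{equation}
It is optimal to keep exactly $r$ components, where component $i$ is kept with probability $d_i/(d_i+e_i)$ and given the value $d_i+e_i$.
\end{proposition}
\begin{proof}
The function $\cosh(v)/v$ takes equal values at $v_p$ and $\nu v_p$, and it is strictly increasing for $v\ge1.2$. So $v_p<1.2$ and $\delta>e^{-2.4}>1/12$, which accounts for the constant $13$.

For $\tau>d_1^p$, the first equation in \eqref{eq:e} defines $e$ as a decreasing function of $d\in(0,d_1]$, with
$$-e'(d)=\frac{d^{p-1}+e^{p-1}}{(p-1)e^{p-2}(d+e)} .$$
This is less than $1$ when $d\le e$. At the value of $\tau$ where $e_1=d_1/\delta$, we therefore have $d_i+e_i\le d_1+e_1$ for all $i$, and the sum in \eqref{eq:e} exceeds $r$. The sum decreases to $0$ as $\tau$ grows. So \eqref{eq:e} has a solution with $e_i\ge e_1>d_1/\delta$.

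Define $\Phi$ as in Section \ref{sec:dual}, using this $\tau$ and $y_i=pe_i^{p-1}$. By \eqref{eq:e}, a scalar block at $i$ contributes at least $d_i^p$ to $\Phi$, with equality at the values $0$ and $d_i+e_i$. Suppose a minimizer in Lemma \ref{lem:pair} has $ab>0$, and let $v=(\sqrt a,\sqrt b)^{\top}$. Stationarity in $v$ gives
$$p\,\varphi\big(vv^*-\diag(d_i,d_j)\big)v=\diag(y_i,y_j)v .$$
Taking the inner product with $v$ shows that $\lambda_+\ge e_1>d_1/\delta$. Since $\lambda_-\ge-d_1$, this minimizer is not in $C_{ij}$. So Lemma \ref{lem:pair} always provides a minimizer with $ab=0$, and $\Phi\ge\sum_id_i^p$ on paired matrices. As \eqref{eq:y} holds, Step 3 of Section \ref{sec:dual} extends this bound to all matrices. Every realization of the stated rule attains the bound and has rank exactly $r$, so the rule is optimal.
\end{proof}

At $p=2$, equation \eqref{eq:e} says that $d_i+e_i$ is constant, which is the rule of \cite{bch} when there are no heavy components. Below $p=2$, the block structure fails already for $r=1$.

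\begin{proposition}\label{prop:sharp}
Let $1<p<2$ and $K\ge2$. Let $\Lambda$ be diagonal, with each of the entries $1,\ldots,K$ repeated $M$ times. If $M$ is large enough, then an unbiased rank-one approximation of $\Lambda$ cannot minimize \eqref{eq:dist} if each of its realizations is supported on a principal submatrix of size less than $K$.
\end{proposition}
\begin{proof}
For $t\ge0$ and a unit vector $w$, let $G(t,w)=(tI+\Lambda)^{1/2}ww^*(tI+\Lambda)^{1/2}$. Then
$$G(t,w)-\Lambda=tI-(tI+\Lambda)^{1/2}(I-ww^*)(tI+\Lambda)^{1/2}.$$
Its eigenvalues are $t$ and the numbers $-\mu_j$, where the $\mu_j>0$ are the eigenvalues of the compression of $\Lambda$ to $w^\perp$. Put $\omega_k=\sum_{i:\,d_i=k}|w_i|^2$. Taking traces and determinants of compressions gives, for $s>0$,
$$\sum_j\mu_j=\sum_id_i-\sum_kk\omega_k,\qquad\prod_j\Big(1+\frac{\mu_j}{s}\Big)=\Big(\sum_k\frac{s\omega_k}{s+k}\Big)\prod_i\Big(1+\frac{d_i}{s}\Big).$$
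For $1<p<2$ we have $\mu^p=C\int_0^\infty\big(\mu/s-\log(1+\mu/s)\big)s^{p-1}ds$, with $C>0$ depending only on $p$. Therefore $\|G(t,w)-\Lambda\|_p^p=\|\Lambda\|_p^p+t^p+F(\omega)$, where
$$F(\omega)=-C\int_0^\infty\Big(\sum_k\frac{k\omega_k}{s}+\log\sum_k\frac{s\omega_k}{s+k}\Big)s^{p-1}ds .$$
The function $F$ is continuous on the probability simplex and does not depend on $M$. It is strictly convex because the functions $1/(s+k)$ are linearly independent.

Our competitor is $vv^*$, where $v_i=\pm\sqrt{d_i}$ with independent fair signs. It is unbiased. It has the form $G(t_0,w)$ with masses $\omega^0_k=Mk/(t_0+k)$, where $t_0$ is chosen to make these sum to one. As $M\to\infty$, we have $t_0\to\infty$, and $\omega^0$ tends to an interior point $\bar\omega$ of the simplex.

Suppose that for infinitely many $M$ some $Q$ as in the statement does at least as well. The matrix $H=(Q+Q^*)/2$ has at most one positive eigenvalue. Let $t=\max(0,\lambda_{\max}(H-\Lambda))$. Then $(tI+\Lambda)^{-1/2}H(tI+\Lambda)^{-1/2}$ has at most one positive eigenvalue, and that eigenvalue is at most $1$. Hence $H\preceq G(t,w)$ for a unit vector $w$ with fewer than $K$ nonzero coordinates, so that $\omega$ lies on the boundary of the simplex. Monotonicity of eigenvalues and the choice of $t$ give $\|Q-\Lambda\|_p\ge\|H-\Lambda\|_p\ge\|G(t,w)-\Lambda\|_p$. Together with $\EE\,G(t,w)\succeq\Lambda$, this yields
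\begin{equation}\label{eq:cmp}
\EE[t^p+F(\omega)]\le t_0^p+F(\omega^0),\qquad\EE[\omega_k]+\frac{\EE[(t-t_0)\omega_k]}{t_0+k}\ge\omega^0_k\ \text{ for all }k.
\end{equation}

Summing the second inequality over $k$ gives $\EE[(t-t_0)W]\ge0$, where $W=\sum_kt_0\omega_k/(t_0+k)$ lies in $[1-K/t_0,1]$. So $\EE[t-t_0]\ge-K\beta/t_0$, with $\beta=\EE[(t_0-t)_+]$. Since $p<2$, Taylor's theorem gives
$$t^p\ge t_0^p+pt_0^{p-1}(t-t_0)+\tfrac{p(p-1)}2t_0^{p-2}(t_0-t)_+^2 ,$$
and hence
$$\EE[t^p]-t_0^p\ge t_0^{p-2}\Big(\tfrac{p(p-1)}2\beta^2-pK\beta\Big)\ge-o(1).$$
By \eqref{eq:cmp}, it follows that $\EE F(\omega)\le F(\bar\omega)+o(1)$. The left side above is also bounded from above, by \eqref{eq:cmp}. This forces $\beta=o(t_0)$ and, by Jensen's inequality, $\EE[t]\le t_0+o(1)$. Thus $\EE|t-t_0|=o(t_0)$, and the second part of \eqref{eq:cmp} gives $\EE[\omega]\to\bar\omega$. A weak limit point of the laws of $\omega$ is then supported on the boundary of the simplex, has the interior mean $\bar\omega$, and satisfies $\EE F(\omega)\le F(\bar\omega)$. This contradicts the strict convexity of $F$.
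\end{proof}

\begin{thebibliography}{99}
\bibitem{benzing} F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger, ``Optimal Kronecker-sum approximation of real time recurrent learning,'' in \emph{International Conference on Machine Learning}, 2019, pp. 604--613.
\bibitem{bch} L. P. Barnes, S. Cameron, and B. Howard, ``On unbiased low-rank approximation with minimum distortion,'' arXiv:2505.09647, 2025.
\bibitem{eus} L. Barnes, S. Cameron, T. Chow, E. Cohen, K. Frankston, B. Howard, F. Kochman, D. Scheinerman, and J. VanderKam, ``Efficient unbiased sparsification,'' arXiv:2402.14925, 2024.
\bibitem{fearnhead} P. Fearnhead and P. Clifford, ``On-line inference for hidden Markov models via particle filters,'' \emph{J. Royal Statistical Society B}, vol. 65, pp. 887--899, 2003.
\bibitem{bakong} K. Bakong, L. Massouli\'e, E. Oyallon, and K. Scaman, ``Unbiased approximate vector-Jacobian products for efficient backpropagation,'' arXiv:2602.14701, 2026.
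\bibitem{liu} K. Liu, ``Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling,'' arXiv:2611.00787, 2026.
\bibitem{aco} F. Andersson, M. Carlsson, and C. Olsson, ``Convex envelopes for fixed rank approximation,'' arXiv:1608.07731, 2016.
\bibitem{mdo} ``The Marcus--de Oliveira conjecture for one spectrum on a circle or a line,'' arXiv:2612.30246, 2026.
\bibitem{bfj} R. Bhatia, S. Friedland, and T. Jain, ``Inertia of Loewner matrices,'' \emph{Indiana Univ. Math. J.}, vol. 65, pp. 1251--1261, 2016.
\bibitem{bw} P. Bloomfield and G. S. Watson, ``The inefficiency of least squares,'' \emph{Biometrika}, vol. 62, pp. 121--128, 1975.
\bibitem{atomo} H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, and S. Wright, ``Atomo: Communication-efficient learning via atomic sparsification,'' in \emph{Advances in Neural Information Processing Systems}, vol. 31, 2018.
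\bibitem{edmonds} J. Edmonds, ``Maximum matching and a polyhedron with 0,1-vertices,'' \emph{J. Res. Nat. Bur. Standards}, vol. 69B, pp. 125--130, 1965.
\bibitem{pr} M. W. Padberg and M. R. Rao, ``Odd minimum cut-sets and $b$-matchings,'' \emph{Math. Oper. Res.}, vol. 7, pp. 67--80, 1982.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\end{document}
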